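# Detectable Leaks Are Localizable: An Area Law for Drift Explanations in Critical Infrastructure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Water utilities have to find leaks with few pressure sensors and often without a reliable model of their pipes. A model-free proposal is to train a classifier that separates measurements taken before and after the leak, and to report its most important sensor. Its existing justification assumes that the physical effect of a leak decays exponentially, which fails even on a single main. We prove that the explanation is local although the physics is not. The result covers planar networks with nonlinear monotone pipe laws, arbitrary sensor positions and a hidden common cause of the demands. On average over the leak position and a random background of other consumption, sensors at distance more than $\ell$ have importance $O(\Lambda/\ell)$, where $\Lambda$ is the logarithm of a dynamic range. This rate is optimal, and the bound is false without the background. Consequently, most leaks that can be detected at a given information level can also be localized without a hydraulic model. The key step is an area law for the mutual information across a cut of a nonlinear flow network.

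**Keywords** Water Distribution Networks, Leakage Localization, Concept Drift, Model-Based Drift Explanations, Shapley Values, Area Law.

## 1 Introduction

A leak wastes drinking water for as long as nobody knows where it is. Classical localization methods compare measured pressures with those predicted by a hydraulic model [3, 4, 5]. They need the pipe layout, the pipe parameters and the demands, and utilities often lack all three.

Vaquet et al. [1] proposed to treat the leak as concept drift and to apply a model-based drift explanation [2]. A classifier learns whether a pressure snapshot was taken before or after the onset, and the sensor with the highest feature importance is reported. With tree ensembles, the median outcome in their water benchmark is the sensor closest to the leak.

They give two arguments for this success. The first is a conditional independence heuristic, which needs the leaking node to be observed and, as they note, neglects feedback. The second is a theorem: the effect of a leak decays exponentially if the dynamics contract with a constant below $1/(\deg G+1)$. Pipe networks do not behave in this way in general. On a dead-end main, every node downstream of a leak loses exactly the same head, however far away it is.

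Other theory does not close the gap. Results linking feature relevance to the causes of drift [6, 7] do not bound the distance between an important feature and an unobserved source. In nonlinear systems with feedback, graph separation does not imply conditional independence, because a Jacobian determinant couples all variables [8, 9]. Exponential screening is known for Gaussian fields of linear elliptic operators with well-spread observations [10], but pipe laws are nonlinear and degenerate.

In this work we study the explanation directly, under the steady-state hydraulic equations. We show the following.

- The mutual information between the two sides of a cut is at most $2\Lambda$ per cut pipe, where $\Lambda$ is a logarithmic dynamic range (Theorem 1).
- In a planar network with a random background, sensors at distance more than $\ell$ from the anomaly have importance $O(\Lambda/\ell)$ on average (Theorem 2).
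- Most detectable anomalies are close to the sensor with the highest Shapley importance. If the coordinates of the sensors are known, a grouped importance attains a radius linear in $\Lambda$ (Theorem 3).
- The rate $\Lambda/\ell$ is optimal and the background cannot be dropped. The mean-difference baseline of [1] can err by a constant fraction of the network where the explanation errs by a polylogarithmic distance (Theorem 4).

The closest mathematical work is that of El Alaoui and Montanari [11]. They show that local estimators are near-optimal on amenable graphs when a generic fraction of the labels is revealed. We borrow their use of the chain rule along a revealing process. In their model, labels are discrete and each observation depends on two adjacent labels, so the boundary of a region screens off its exterior. The classical area law for Gibbs fields [12] rests on the same Markov property. Here every observation can depend on every demand, and the Markov property is not available. Theorem 1 replaces it.

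Section 2 describes the networks and Section 3 the anomalies. Section 4 states the guarantees, Section 5 examines their limits on three networks, and Section 6 concludes. All proofs are in the appendix.

## 2 Modeling Flow Networks

Let $G=(V,E)$ be a connected simple graph on $n$ junctions, with graph distance $d_G$. At least one junction is also joined by a pipe to a reservoir of prescribed head. Reservoirs are not vertices of $G$. For $R\subseteq V$, let $\operatorname{cut}(R)$ be the number of edges with exactly one end in $R$.

Each pipe $e$ has a *pipe law* $\varphi_e$ that converts head difference into flow. It is an odd increasing homeomorphism of $\mathbb R$ that is $C^1$ with positive derivative outside a finite set. The main example is
$$\varphi_e(y)=k_e\operatorname{sgn}(y)|y|^\gamma ,\qquad 0<\gamma\le1. \tag{1}$$
It covers Hazen–Williams pipes ($\gamma\approx0.54$), quadratic friction ($\gamma=1/2$) and linear electrical networks ($\gamma=1$).

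An *outflow* is a continuous nondecreasing function of the head that is $C^1$ outside a finite set. Constants and the orifice law of a pressure-dependent leak are examples. Given demands $D_u$ and outflows $g_u$, the vector $O$ of heads solves
$$F_u(O):=\sum_{w\sim u}\varphi_{uw}(O_w-O_u)-g_u(O_u)=D_u,\qquad u\in V, \tag{2}$$
where $w$ ranges over adjacent junctions and reservoirs. The solution is unique (Lemma 1). We write $L=-\partial F/\partial O$. Its diagonal entry $L_{uu}$ is the total differential conductance at $u$.

Sensors sit at an arbitrary set $S\subseteq V$ of $m\ge1$ nodes. The measurement $M_s$ is any function of $O_s$ and an independent noise variable. It may be exact, noisy or quantized.

Logarithms are natural, and $C,c>0$ denote universal constants.

## 3 A Causal Model for Anomalies with Background Consumption

As in [1], the demands share a hidden cause $H$, such as the hour or the type of weather. We assume that $H$ takes finitely many values and write $\operatorname{Ent}(H)$ for its entropy. Given $H$, the $D_u$ are independent and have densities $f_u$ of finite differential entropy. Pipe laws and reservoir heads may also depend on $H$.

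The network is not assumed to be free of other irregularities. Nodes carry additional *components*, such as old leaks or taps. The value of a component is an outflow drawn from a fixed law $\pi$, and $g_u$ is the sum of the values at $u$. A *steady* component keeps its value over the observation window. A *fluctuating* component is redrawn in every snapshot. An anomaly is a jump of an otherwise steady component.

**Definition 1.** Fix $\rho>0$. A *scenario* consists of three independent parts.

1. The *background*. Rates $(\alpha,\beta)$ are uniform on $\{\alpha,\beta\ge0,\ \alpha+\beta\le\rho\}$. Each node independently receives $\operatorname{Poisson}(\alpha)$ steady components, together with their values, and $\operatorname{Poisson}(\beta)$ fluctuating components.
2. A uniformly random node $v$.
3. Two independent values $\xi^0,\xi^1\sim\pi$.

Given the scenario, a *snapshot* draws independently a fair time label $T\in\{0,1\}$, the pair $(H,D)$, the fluctuating values and the sensor noise. One further component, of value $\xi^T$, is placed at $v$.

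The localization methods below see only snapshots $(T,M_S)$. The background may be as sparse as we like, at the cost of a factor $1/\rho$. Two choices of $\pi$ are of particular interest.

- *Leaks.* Let $\pi$ be the zero outflow with probability $1/2$, and otherwise a leak from any prescribed law. With probability $1/4$, $\xi^0$ is zero and $\xi^1$ is a leak. Conditionally on this event, the bounds of Theorems 2 and 3 on expectations and failure probabilities hold up to a factor $4$.
- *Gaussian demands.* Let $D$ be Gaussian and let $\pi$ be a Gaussian law on constants. The background then randomly perturbs the means and variances of the demands, and the anomaly shifts one mean.

The hydraulics enter our bounds through a single number. In the *rate-$r$ network*, each node has $\operatorname{Poisson}(r)$ components with independent values of law $\pi$, and there is no further component at $v$. We write $\mathcal N$ for the vector of component counts.

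**Definition 2.** In the rate-$r$ network, let $\theta_u^2=\operatorname{Var}(O_u\mid H)$. Define $\sigma_u$, also a function of $H$, by $\frac12\log(2\pi e\sigma_u^2)=-\int f_u\log f_u$. A *log dynamic range* is a finite number $\Lambda\ge1$ such that
$$\operatorname{Ent}(H)+\mathbb E\log^+\frac{\theta_uL_{uu}}{\sigma_u}\le\Lambda\qquad\text{for all }u\in V,\ r\in[0,\rho].$$

The ratio compares the total variation of a head with the variation $\sigma_u/L_{uu}$ that the node's own demand would cause if its neighbors were held fixed. For the laws (1), Lemma 2 gives $\Lambda=O(\gamma^{-1}\log K)$ when the physical parameters are bounded by $K$, even though $\varphi_e'(0)$ may be infinite. So $\Lambda=O(\log n)$ even if heads and flows grow polynomially with the network.

## 4 Methodology

### 4.1 Measuring Drift by Information

For a fixed scenario and $Q\subseteq S$, put
$$\mathcal I(Q)=I(T;M_Q).$$
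This is the reduction in log loss achieved by the best before/after classifier that uses the sensors in $Q$. It is nondecreasing in $Q$. It depends on the scenario, so we treat it as a random variable.

We call the anomaly *$\eta$-detectable* if $\mathcal I(S)\ge\eta$. Suppose that some classifier, even one that knows the hydraulic model and the scenario, has accuracy $\frac12+\zeta$. Then the anomaly is $2\zeta^2$-detectable by Pinsker's inequality.

Let $S_z$ contain each sensor independently with probability $z$. For a probability measure $\nu$ on $[0,1]$, define the importance
$$\operatorname{Imp}_\nu(s)=\int \mathbb E_{S_z}\big[\mathcal I(S_z\cup\{s\})-\mathcal I(S_z\setminus\{s\})\big]\,\nu(dz).$$
The point mass at $0$ gives sensor-wise testing, and the point mass at $1$ gives leave-one-out importance. The uniform measure gives the Shapley value $\operatorname{Sh}(s)$ [13], which satisfies $\sum_s\operatorname{Sh}(s)=\mathcal I(S)$.

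For discrete measurements, $\operatorname{Sh}$ is the infinite-sample impurity importance of fully grown, totally randomized trees with entropy impurity and exhaustive splits [14, 15]. It is thus the standard idealization of the ExtraTrees score used in [1]. It is also the SAGE value of the optimal classifier [16].

### 4.2 An Area Law

In the rate-$r$ network, let $Z_R$ collect the component values, heads and measurements at the nodes of $R$.

**Theorem 1.** *For every network, every $r\le\rho$ and every $R\subseteq V$,*
$$I(Z_R;Z_{V\setminus R}\mid\mathcal N)\le2\Lambda\operatorname{cut}(R).$$

The bound does not depend on the sizes of the two sides, and it holds for heads known to infinite precision.

### 4.3 Locality of Drift Explanations

**Theorem 2.** *Partition $V$ into districts with at most $bn$ edges between different districts. Let $R$ be the district containing $v$, and put $\kappa=8\Lambda b/\rho$. Then:*

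1. *$\mathbb E[\mathcal I(S)-\mathcal I(S\cap R)]\le\kappa$ and $\mathbb E\,\mathcal I(S\setminus R)\le\kappa$.*
2. *$\mathbb E\max_{s\in S\setminus R}\operatorname{Imp}_\nu(s)\le\kappa$ for every $\nu$.*
3. *If every district has at most $k\ge1$ sensors, then $\mathbb E\sum_{s\in S\setminus R}\operatorname{Sh}(s)\le4\sqrt k\,\kappa$.*

*In particular, let $G$ be planar, let $\ell\ge1$, and let $B$ be the ball of radius $\ell$ around $v$. Then, with a universal constant $C_1$, each of*
$$\mathbb E[\mathcal I(S)-\mathcal I(S\cap B)],\qquad \mathbb E\,\mathcal I(S\setminus B),\qquad \mathbb E\max_{s\in S\setminus B}\operatorname{Imp}_\nu(s) \tag{3}$$
*is at most $C_1\Lambda/(\rho\ell)$.*

An empty maximum is zero. In words, the nearby sensors are almost sufficient, the distant ones are almost useless on their own, and no distant sensor is important.

### 4.4 Anomaly Localization

Fix $\eta,\varepsilon\in(0,1)$. A rule that selects a sensor $\hat s$ *has radius $\ell$* in a metric $d$ if
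$$\mathbb P\big(\mathcal I(S)\ge\eta\ \text{ and }\ d(\hat s,v)>\ell\big)\le\varepsilon .$$

**Theorem 3.** *Let $G$ be planar with maximum degree $\Delta$, and put $x=\max\{1,\Lambda/(\rho\eta\varepsilon)\}$.*

1. *Let $d\le d_G$ be any metric on $V$, let $\ell=8C_1x$, and let $Q_s=\{s'\in S:d(s,s')\le\ell\}$. Any rule that maximizes $\mathcal I(Q_s)$ up to an additive error $\eta/2$ has radius $2\ell$ in $d$.*
2. *If $G$ has treewidth at most $\tau\ge1$, the rule $\hat s\in\arg\max\operatorname{Sh}$ has radius $Cx\,(1+\Delta\tau x\,m/n)^2$ in $d_G$.*
3. *With no bound on the treewidth, the same rule has radius $\exp(C\Delta^2x^2)$ in $d_G$.*

*Suppose that in part 1 each measurement takes at most $a$ values and $|Q_s|\le k$ for all $s$. Then maximizing the empirical information of $N\ge3$ independent snapshots gives the same radius, with $2\varepsilon$ in place of $\varepsilon$, provided that*
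$$N\ge Ca^k/\eta\qquad\text{and}\qquad N/\log^2N\ge C\eta^{-2}\log(2m/\varepsilon).$$

Parts 2 and 3 concern the idealized method of [1], which uses no information about the network at all. In part 1 one can take $d$ to be geographic distance, in units of an upper bound on the pipe length. That rule needs the coordinates of the sensors but no map of the pipes. Since $m\le n$, all three radii are bounded in terms of $x$, $\Delta$ and $\tau$ alone.

## 5 Case Studies

Three explicit families of networks show the limits of these guarantees. In the third, the *mean baseline* is the population version of the baseline in [1]: it selects the sensor whose mean head changes most.

**Theorem 4.**

1. *(The rate is optimal.) For all integers $\ell\ge2$ and $K$ with $\log\ell\le K\le\ell$, there is a path with $\rho=1$ and $\Lambda\le CK$ on which all three expectations in (3), for every $\nu$, are at least $K/(12\ell)$. With probability at least $K/(18\ell)$, the anomaly is $\frac18$-detectable and no sensor lies within distance $\ell$.*
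2. *(A background is necessary.) There are arbitrarily large planar networks of maximum degree $3$, without background and with $\Lambda=O(\log n)$, that have the following property. For a unit leak at any of $cn$ nodes, one fixed sensor at distance at least $cn$ has leave-one-out importance at least $c$.*
3. *(The mean baseline fails.) There are arbitrarily large networks in which $G$ is a comb, $\rho=1$ and $\Lambda=O(\log n)$, and the mean baseline selects the last tooth for every unit leak on the trunk. For a random such leak and any fixed $\varepsilon>0$, the Shapley rule errs by $O_\varepsilon(\log^3n)$ with probability at least $1-\varepsilon$.*

By part 1, there is no exponential version of Theorem 2. It also shows that, for constant $\eta$ and $\rho$, the order $\Lambda/\varepsilon$ of the radius in Theorem 3.1 cannot be improved by any rule that reports a sensor.

## 6 Discussion

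Drift explanations can localize an anomaly even when its physical effect does not decay. A district contains many possible anomaly sites, while all the information about them must leave through a few pipes, each of which carries only $O(\Lambda)$ nats. A distant sensor may therefore register a large change in head and still say little about a typical anomaly. This mechanism needs no contraction, linearity or Gaussianity, and no condition on the sensor placement.

The guarantees have limits. They are averages over scenarios, as Theorem 4 shows they must be, and the constants are not meant to predict errors on a benchmark. Snapshots are steady states, and the proof uses a symmetric Jacobian, so hydraulic transients and full AC power flow are not covered. The Shapley results concern population importances rather than greedy forests trained on finite samples. We do not know whether the exponential radius in Theorem 3.3 can be made polynomial.

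## References

[1] V. Vaquet, F. Hinder, J. Vaquet, K. Lammers, L. Quakernack, B. Hammer. Localizing anomalies in critical infrastructure using model-based drift explanations. arXiv:2310.15830.

[2] F. Hinder, V. Vaquet, J. Brinkrolf, B. Hammer. Model-based explanations of concept drift. *Neurocomputing*, 2023.

[3] R. Pudar, J. Liggett. Leaks in pipe networks. *J. Hydraul. Eng.*, 1992.

[4] L. Lindström et al. Leakage localization in water distribution networks: a model-based approach. arXiv:2204.00050.

[5] T. Mu et al. Water-network decisions share one hydraulic gradient, and it can now be computed exactly. arXiv:2609.06323.

[6] F. Hinder, J. Jakob, B. Hammer. Analysis of drifting features. arXiv:2012.00499.

[7] D. Komnick et al. Causal explanation of concept drift: a truly actionable approach. arXiv:2507.23389.

[8] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

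[9] P. Forré, J. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

[10] H. Owhadi, C. Scovel. *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge, 2019.

[11] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[12] M. Wolf, F. Verstraete, M. Hastings, J. Cirac. Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.*, 2008.

[13] G. Owen. Multilinear extensions of games. *Management Sci.*, 1972.

[14] G. Louppe, L. Wehenkel, A. Sutera, P. Geurts. Understanding variable importances in forests of randomized trees. *NeurIPS*, 2013.

[15] A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel, P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS*, 2021.

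[16] I. Covert, S. Lundberg, S.-I. Lee. Understanding global feature contributions with additive importance measures. *NeurIPS*, 2020.

[17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[18] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[19] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[20] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

[21] L. Paninski. Estimation of entropy and mutual information. *Neural Comput.*, 2003.

[22] A. Antos, I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Struct. Algorithms*, 2001.

## Appendix A: The Law of the Heads

**Lemma 1.** *Fix $H$ and the outflows. Then $F$ is a bijection of $\mathbb R^V$. Outside finitely many hyperplanes, $L$ exists and is symmetric positive definite. The heads have density*
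$$\prod_{u\in V}f_u(F_u(o))\,\det L(o).$$
*For $U\subseteq V$ with principal submatrix $L_U$, and almost every $o_{V\setminus U}$,*
$$\int\prod_{u\in U}f_u(F_u(o))\,\det L_U(o)\,do_U\le1. \tag{4}$$

*Proof.* The map $-F$ is the gradient of
$$\sum_{\text{pipes }uw}\int_0^{o_u-o_w}\varphi_{uw}+\sum_{u}\int_0^{o_u}g_u .$$
Every junction is connected to a reservoir, and every $\varphi_e$ is strictly increasing and onto. So this function is strictly convex and superlinear, and $F$ is a bijection. Strict convexity also makes $o_U\mapsto F_U(o)$ injective, so (4) follows by a change of variables.

The map $F$ is $C^1$ outside finitely many hyperplanes $\{\langle y,o\rangle=\text{const}\}$, where $y=\mathbf e_u$ or $y=\mathbf e_u-\mathbf e_w$. Off these hyperplanes, $L$ is a grounded Laplacian with positive weights plus a nonnegative diagonal matrix, hence positive definite.

By strict convexity, $z\mapsto\langle y,F^{-1}(D+zy)\rangle$ is strictly decreasing. The demands that lead to a given hyperplane therefore meet each line of direction $y$ at most once, and they form a null set by Fubini's theorem. A change of variables on the complement gives the density. ∎

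**Lemma 2.** *Let the pipes obey (1), let $\pi$ be supported on constants, and let $K\ge2$. Assume that $k_e$, $\theta_u$, $f_u$, the number of values of $H$ and the number of pipes at any junction are at most $K$, and that $D_u\in[0,K]$. Then one can take $\Lambda=C\gamma^{-1}\log K$.*

*Proof.* We have $\operatorname{Ent}(H)\le\log K$ and $\sigma_u\ge c/K$, so it remains to bound $\mathbb E\log^+L_{uu}$. Condition on $H$ and the outflows, and write $h_e$ for the head difference along pipe $e$. For $e=uw$ put $y=\mathbf e_u-\mathbf e_w$, or $y=\mathbf e_u$ if $w$ is a reservoir.

Suppose that $|h_e|\le\delta$ for both demand vectors $D$ and $D+zy$, where $z>0$. Mark the second state by a tilde. Subtracting the two systems (2) and pairing with the change in heads gives
$$\sum_{e'}\big(\varphi_{e'}(\tilde h_{e'})-\varphi_{e'}(h_{e'})\big)(\tilde h_{e'}-h_{e'})=z\,|\tilde h_e-h_e|\le2\delta z ,$$
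and every summand is nonnegative. The flow in some pipe $e'$ at $u$ changes by at least $z/K$, so $|\tilde h_{e'}-h_{e'}|\le2K\delta$. Hölder continuity of (1) then gives $z/K\le2K(2K\delta)^\gamma$, hence $z\le4K^3\delta^\gamma$.

The pair $(D_u,D_w)$ has density at most $K^2$, and $D_u+D_w\in[0,2K]$. Integrating along lines of direction $y$ gives $\mathbb P(|h_e|\le\delta)\le8K^6\delta^\gamma$. The same bound holds for a reservoir pipe.

Let $h_*$ be the smallest $|h_e|$ over the pipes at $u$. Then $\mathbb P(h_*\le\delta)\le8K^7\delta^\gamma$, so $\mathbb E\log^+(1/h_*)\le\gamma^{-1}(1+\log(8K^7))$. Finally, $L_{uu}\le K^2h_*^{\gamma-1}$. ∎

## Appendix B: Proof of Theorem 1

We may assume $\emptyset\ne R\ne V$. The sensor noises are independent, so by data processing we may remove the measurements from $Z_R$ and $Z_{V\setminus R}$. Moreover,
$$I(Z_R;Z_{V\setminus R}\mid\mathcal N)\le\operatorname{Ent}(H)+I(Z_R;Z_{V\setminus R}\mid\mathcal N,H).$$
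Fix $\mathcal N$ and $H$. The mutual information of a pair is at most the relative entropy of its joint law with respect to any product of two sub-probability measures. We construct such a product.

Put $R_1=R$ and $R_2=V\setminus R$. Let $W$ be the set of endpoints of cut edges, so that $1\le|W|\le2\operatorname{cut}(R)$. Put $U_i=R_i\setminus W$. Let $\chi_w$ be the Gaussian density with mean $\mathbb E[O_w\mid H]$ and variance $\theta_w^2$. On side $i$, give the component values their true law. Given these values, give the heads the density
$$q_i(o_{R_i})=\prod_{w\in W\cap R_i}\chi_w(o_w)\prod_{u\in U_i}f_u(F_u(o))\,\det L_{U_i}(o).$$
All junctions adjacent to $U_i$ lie in $R_i$, so $q_i$ depends only on the heads and component values on side $i$. By (4), it has total mass at most one.

Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus
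$$\det L\le\det L_{U_1}\,\det L_{U_2}\prod_{w\in W}L_{ww}.$$
The component values on the two sides are independent, so their laws cancel in the likelihood ratio. By Lemma 1, the ratio of the true law to our product, evaluated at the true state, is
$$\frac{\prod_{u\in V}f_u(D_u)\,\det L}{q_1q_2}\le\prod_{w\in W}\frac{f_w(D_w)\,L_{ww}}{\chi_w(O_w)} .$$
Take logarithms and expectations, now also over $\mathcal N$ and $H$. By definition,
$$\mathbb E[\log f_w(D_w)\mid H]=-\tfrac12\log(2\pi e\sigma_w^2),\qquad \mathbb E[-\log\chi_w(O_w)\mid H]=\tfrac12\log(2\pi e\theta_w^2).$$
Therefore
$$I(Z_R;Z_{V\setminus R}\mid\mathcal N)\le\operatorname{Ent}(H)+\sum_{w\in W}\mathbb E\log\frac{\theta_wL_{ww}}{\sigma_w}\le|W|\Lambda\le2\Lambda\operatorname{cut}(R).\qquad∎$$

## Appendix C: Proof of Theorem 2

For $R\subseteq V$ and $Q\subseteq S\cap R$, put
$$\Gamma_R(Q)=\mathcal I(Q\cup(S\setminus R))-\mathcal I(Q)=I(T;M_{S\setminus R}\mid M_Q).$$

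**Lemma 3.** *For deterministic $R$ and $Q\subseteq S\cap R$,*
$$\mathbb E\big[\mathbf 1\{v\in R\}\,\Gamma_R(Q)\big]\le\frac{4\Lambda\operatorname{cut}(R)}{\rho n}.$$

*Proof.* Write $\alpha=rt$ and $\beta=r(1-t)$. Then $r$ has density $2r/\rho^2$ on $[0,\rho]$, and $t$ is independent and uniform on $[0,1]$.

Fix $v$ and the background, and average over $\xi^0,\xi^1$. The measurements depend on $(T,\xi^0,\xi^1)$ only through $\xi=\xi^T$, which has law $\pi$. So the average of $\Gamma_R(Q)$ is
$$I(T;M_{S\setminus R}\mid M_Q,\xi^0,\xi^1)\le I(T,\xi^0,\xi^1;M_{S\setminus R}\mid M_Q)=I(\xi;M_{S\setminus R}\mid M_Q).$$
Let $J_v(r,t)$ be the expectation of the right side over backgrounds with the given rates.

Now take the rate-$r$ network and give each component $j$ an independent uniform label $t_j\in[0,1]$. Condition on $\mathcal N$ and the labels. Let $\xi_j$ be the value of component $j$. Let $\xi_{<j}$ collect the values with smaller labels, and let $\xi^R_{<j}$ collect those among them that are located in $R$. The remaining ones are part of $Z_{V\setminus R}$, as is $M_{S\setminus R}$. Hence, for $j$ located in $R$,
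$$I(\xi_j;M_{S\setminus R}\mid M_Q,\xi_{<j})\le I(\xi_j;Z_{V\setminus R}\mid M_Q,\xi^R_{<j}).$$
Summing with the chain rule gives
$$\sum_{j\text{ in }R}I(\xi_j;M_{S\setminus R}\mid M_Q,\xi_{<j})\le I\big((\xi_j)_{j\text{ in }R};Z_{V\setminus R}\mid M_Q\big)\le I(Z_R;Z_{V\setminus R}). \tag{5}$$

The pairs (location, label) form a Poisson process of intensity $r$ on $V\times[0,1]$. By the Mecke formula [17], the expected sum over its points is obtained by adding one point to the process and integrating against the intensity.

For an added point $(v,t)$, the components with smaller and larger labels are independent Poisson families of rates $rt$ and $r(1-t)$. Conditioning on the values of the first family is the same as making it steady and averaging over its values. So the left side of (5) has expectation $r\sum_{v\in R}\int_0^1J_v(r,t)\,dt$. By Theorem 1, this is at most $2\Lambda\operatorname{cut}(R)$. Multiply by $2/(\rho^2n)$ and integrate over $r\in[0,\rho]$. ∎

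We now prove the theorem. The cuts of all districts sum to at most $2bn$, so the bounds of Lemma 3 sum to at most $\kappa$.

*Part 1.* Take $Q=S\cap R$ and $Q=\emptyset$, and sum over the districts.

*Part 2.* For $s\notin R$, both $S_z\cup\{s\}$ and $S_z\setminus\{s\}$ lie between $S_z\cap R$ and $(S_z\cap R)\cup(S\setminus R)$. By monotonicity,
$$\max_{s\in S\setminus R}\operatorname{Imp}_\nu(s)\le\int\mathbb E_{S_z}\Gamma_R(S_z\cap R)\,\nu(dz).$$
For each district, the right side is a convex combination of the $\Gamma_R(Q)$ with deterministic weights. Apply Lemma 3 and sum.

*Part 3.* Let $R$ contain $j\le k$ sensors. For $Q\subseteq S\cap R$, put $\Psi_Q(z)=\mathbb E_{S_z}\mathcal I(Q\cup(S_z\setminus R))$. The derivative of this polynomial is the sum of the expected marginal contributions of the sensors outside $R$. In particular $\Psi_Q'\ge0$, and $\Psi_Q(1)-\Psi_Q(0)=\Gamma_R(Q)$. Conditioning on $S_z\cap R$ gives
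$$\sum_{s\in S\setminus R}\operatorname{Sh}(s)=\sum_Q\int_0^1z^{|Q|}(1-z)^{j-|Q|}\,\Psi_Q'(z)\,dz\le\sum_Qw_Q\,\Gamma_R(Q),$$
where $w_Q=\max_zz^{|Q|}(1-z)^{j-|Q|}$. The total weight is Shtarkov's sum [18]. By Stirling's bounds,
$$\sum_Qw_Q\le2+\sum_{0<i<j}\sqrt{\frac{j}{2\pi i(j-i)}}\le2+\sqrt{\pi j/2}\le4\sqrt k .$$
Apply Lemma 3 to each term and sum over the districts.

*Planar graphs.* By [19], a planar graph has a partition into sets of $d_G$-diameter at most $\ell$ that cuts at most $C|E|/\ell\le3Cn/\ell$ edges. For this partition $R\subseteq B$, so (3) follows from parts 1 and 2. We fix $C_1$ so that this partition has $\kappa\le C_1\Lambda/(\rho\ell)$. ∎

## Appendix D: Proof of Theorem 3

Consider any partition with $\kappa\le\eta\varepsilon/8$. By Theorem 2.1 and Markov's inequality, outside an event of probability $8\kappa/\eta$, every $\eta$-detectable scenario satisfies
$$\mathcal I(S\cap R)>3\eta/4\qquad\text{and}\qquad\mathcal I(S\setminus R)<\eta/4. \tag{6}$$

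*Part 1.* Use the planar partition of diameter $\ell=8C_1x$, for which $\kappa\le\eta\varepsilon/8$. Under (6), $R$ contains a sensor $s$, and $Q_s\supseteq S\cap R$. Hence $\mathcal I(Q_{\hat s})>\eta/4$, so $Q_{\hat s}$ is not contained in $S\setminus R$. It therefore meets $R$, and $d(\hat s,v)\le2\ell$.

*A reduction for parts 2 and 3.* Let $A\ge1$. Suppose that, outside an event of probability $\varepsilon/2$, every $\eta$-detectable scenario satisfies
$$\max_s\operatorname{Sh}(s)\ge\eta/(2A). \tag{7}$$
By (3) and Markov's inequality, the probability that some sensor at distance more than $4C_1Ax$ reaches this value is at most $\varepsilon/2$. So the Shapley rule has radius $4C_1Ax$.

*Part 2.* Root a tree decomposition of width at most $\tau$. While more than $k$ sensors remain, choose a lowest bag whose subtree contains more than $k$ remaining sensors. Make each remaining vertex of this bag a district of its own. For each child of the bag, make the other remaining vertices in its subtree a district. Then delete all these vertices. What remains at the end is the last district.

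There are at most $m/k$ rounds, every district has at most $k$ sensors, and every cut edge touches a vertex of a chosen bag. So we can take $b=\Delta(\tau+1)m/(kn)$. Choose
$$k=\big\lceil(128\,\Delta(\tau+1)\,x\,m/n)^2\big\rceil .$$
Theorem 2.3 bounds the expected Shapley mass outside $R$ by $32\Lambda\Delta(\tau+1)m/(\rho n\sqrt k)\le\eta\varepsilon/4$. Outside an event of probability $\varepsilon/2$, this mass is below $\eta/2$. The total mass is $\mathcal I(S)$, so (7) holds with $A=k$.

*Part 3.* By [20], one can delete $Cn/\sqrt k$ vertices of a planar graph so that every remaining connected piece has at most $k$ vertices. Use these pieces and the deleted singletons as districts, so that $b\le C\Delta/\sqrt k$. For a suitable $k=O(\Delta^2x^2)$ we have $\kappa\le\eta\varepsilon/16$, and the exceptional event for (6) has probability at most $\varepsilon/2$.

Assume (6). Enumerate $S\cap R=\{s_1,\dots,s_j\}$ and put $P_i=\{s_1,\dots,s_i\}$. For $z\in[\frac13,\frac23]$, the event $(S_z\cap R)\setminus\{s_i\}=P_{i-1}$ has probability at least $3^{-(k-1)}$ and is independent of $S_z\setminus R$. All marginal contributions are nonnegative, so
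$$\operatorname{Sh}(s_i)\ge3^{-(k-1)}\int_{1/3}^{2/3}\mathbb E_{S_z}\big[\mathcal I(P_i\cup(S_z\setminus R))-\mathcal I(P_{i-1}\cup(S_z\setminus R))\big]\,dz .$$
Summed over $i$, the integrand telescopes to at least $\mathcal I(S\cap R)-\mathcal I(S\setminus R)>\eta/2$. Hence (7) holds with $A=k3^k$.

*Finite samples.* Each $\mathcal I(Q_s)$ is a signed sum of three entropies on alphabets of size at most $2a^k$. The empirical version of such an entropy has bias at most $2a^k/N$ [21]. It deviates from its mean by more than $z$ with probability at most $2\exp(-Nz^2/(2\log^2N))$ [22]. Take $z=\eta/24$ and apply a union bound over the $3m$ entropies. Under the stated conditions, all $\mathcal I(Q_s)$ are estimated within $\eta/4$ with probability at least $1-\varepsilon$. The empirical maximizer is then within $\eta/2$ of the maximum, and the proof of part 1 applies. ∎

## Appendix E: Proof of Theorem 4

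In all three constructions, $H$ is constant, reservoirs have head $0$ and sensors are exact. In parts 1 and 3, $\pi$ is uniform on the constants $\{0,1\}$.

### Part 1

Take a path $1,\dots,n$ with $n=2\ell+1$, fed at node $1$, with a single sensor at node $n$. The pipes are linear. The total resistance from the reservoir to $u$ is $r_u=2^{u-K-1}$ for $u\le K$ and $r_u=u-K$ for $u>K$. The $D_u$ are uniform on $[0,2^{-K}n^{-2}]$. Then $\theta_u\le Cn^2$, $L_{uu}\le2^{K+1}$ and $\sigma_u\ge c2^{-K}n^{-2}$, so $\Lambda\le CK$.

Consider the rate-$r$ network given $\mathcal N$. The outflows $g_u$ are integers, $-O_n=\sum_ur_u(g_u+D_u)$, and $0\le\sum_ur_uD_u<2^{-K}$. So the sensor determines
$$Y=\lfloor-2^KO_n\rfloor\bmod2^K=\sum_{u\le K}2^{u-1}g_u\bmod2^K .$$
The $u$-th binary digit of $Y$ is $g_u$ plus a function of $g_1,\dots,g_{u-1}$, modulo $2$. If $u$ has at least one component, this digit is fair given the earlier digits. So the entropy of $Y$, averaged over $\mathcal N$, is at least $K(1-e^{-r})\log2$.

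Let $R=\{1,\dots,K\}$ and introduce labels as in Lemma 3. The component values are independent, so
$$\sum_{j\text{ in }R}I(\xi_j;O_n\mid\xi_{<j})\ge\sum_{j\text{ in }R}I(\xi_j;O_n\mid\xi^R_{<j})=I\big((\xi_j)_{j\text{ in }R};O_n\big)\ge\operatorname{Ent}(Y).$$
With probability $1/2$ we have $\xi^0\ne\xi^1$, and then $\mathcal I(S)=I(\xi;O_n)$ for a fair bit $\xi$. The Mecke formula gives
$$\mathbb E\big[\mathbf 1\{v\le K\}\,\mathcal I(S)\big]\ge\frac{K\log2}{n}\int_0^1(1-e^{-r})\,dr\ge\frac K{4n}\ge\frac{K}{12\ell}.$$
For $v\le K$, the only sensor is at distance more than $\ell$, and all three quantities in (3) equal $\mathcal I(S)$. Given $v\le K$, the variable $\mathcal I(S)\le\log2$ has mean at least $1/4$. It is therefore at least $1/8$ with conditional probability at least $1/6$. ∎

### Part 2

**The network.** Take a left and a right path of $2N$ nodes each, both fed at their first node by the same reservoir. A flow $q$ into an odd node loses head $q$, and a flow $q$ into an even node loses head $q|q|$. Join each pair of corresponding nodes through a middle node, using two linear pipes of conductance $\delta=N^{-6}$.

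Every node has an independent demand uniform on $[0,\delta^2]$. Every even path node has, in addition, an independent integer demand uniform on $\{1,2\}$. Sensors sit at all middle nodes, with joint reading $M'$, and at the first left node $s_0$. The unit leak is at the left node $2i$, where $N/4\le i\le N/2$.

**What the sensors see.** Let $X_j$ and $Y_j$ be the total integer demands, including the leak, at the nodes $2j,2j+2,\dots,2N$ of the left and right path respectively.

Water flows downhill from a single source, so no pipe carries more than the total demand $O(N)$. Hence heads are $O(N^3)$, and each cross pipe carries $O(\delta N^3)$. The flows into the left nodes $2j-1$ and $2j$ are therefore $X_j+O(\delta N^4)$, and likewise on the right. In particular they exceed $1/2$ for large $N$. This gives $L_{uu}\le C$ and $\Lambda=O(\log N)$.

A middle head is the average of its two neighbors up to $O(\delta)$. Differences of middle heads thus give the integers $X_j+Y_j$ and $X_j^2+Y_j^2$ up to an error $O(\delta N^5)=o(1)$. So $M'$ determines all unordered pairs $\{X_j,Y_j\}$, and $M_{s_0}$ determines $X_1$.

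**An event that needs $s_0$.** Put
$$\mathcal E=\{X_j-Y_j\ge2\text{ for all }j\le i+1,\quad X_i-X_{i+1}=1,\quad Y_i-Y_{i+1}=2\}.$$
The steps of $X_j-Y_j$ have size at most $2$, so its sign cannot change while its absolute value stays at least $2$. Hence $M_S$ determines whether $\mathcal E$ occurs. The event is impossible when the leak is open, so $\mathbb P(T=1\mid M_S)=0$ on $\mathcal E$.

Given $T=0$, the following three events are independent and together imply $\mathcal E$ for large $N$.

- $X_{i+1}-Y_{i+1}\ge2\sqrt N$. This has probability at least $c$ by the central limit theorem.
- The integer demands at position $2i$ are $1$ on the left and $2$ on the right. This has probability $1/4$.
- $|(X_j-Y_j)-(X_i-Y_i)|\le\sqrt N$ for all $j<i$. This has probability at least $3/4$ by Kolmogorov's inequality.

Thus $\mathbb P(\mathcal E)\ge c$.

Exchange the total demands of the left and right paths. This maps $\mathcal E$ to a set of outcomes with $T=1$, in which both integer demands at position $2i$ equal $1$ and the leak is open. The map preserves probability and, by symmetry of the network, it preserves $M'$. Therefore $\mathbb P(T=1\mid M')\ge w:=\mathbb P(\mathcal E\mid M')$. By the inequalities of Pinsker and Jensen,
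$$I(T;M_{s_0}\mid M')\ge2\,\mathbb E\big(\mathbb P(T=1\mid M_S)-\mathbb P(T=1\mid M')\big)^2\ge2\,\mathbb E[\mathbf 1_{\mathcal E}w^2]=2\,\mathbb Ew^3\ge2\,\mathbb P(\mathcal E)^3 .$$
The left side is the leave-one-out importance of $s_0$. ∎

### Part 3

Take a trunk $1,\dots,N$, fed at node $1$, and attach a tooth $i'$ with a sensor to each trunk node $i$. These pipes are linear with unit conductance. Join $i'$ to a reservoir by a linear pipe of conductance $c_i$, where $c_i/(1+c_i)=\delta_i:=4^{-i}$. The $D_u$ are standard Gaussian. Then $L_{uu}\le3$ and $\theta_u\le CN^2$, so $\Lambda=O(\log N)$.

**The baseline.** Let $y_u>0$ be the mean drop in head caused by a unit leak at the trunk node $v$. Then $y_{i'}=(1-\delta_i)y_i$, and tooth $i'$ supplies the additional flow $\delta_iy_i$ to the trunk.

For $i<v$, the additional flow runs from $i$ to $i+1$. So $y_{i+1}>y_i$, and hence $y_{(i+1)'}>y_{i'}$. For $i\ge v$ the drops along the trunk decrease, and
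$$y_i-y_{i+1}=\sum_{j>i}\delta_jy_j\le\delta_iy_i/3 .$$
Therefore $y_{(i+1)'}\ge(1-\delta_i/4)(1-\delta_i/3)\,y_i>y_{i'}$. The drops at the sensors are strictly increasing, so the baseline selects $N'$ for every $v$.

**The Shapley rule.** Write $\bar D_u=D_u+g_u$. The balance at $i'$ reads $O_i=(1+c_i)O_{i'}+\bar D_{i'}$. Insert this into the balance at a trunk node $1<v<N$. It follows that a fixed linear combination of three sensors equals
$$\bar D_v+3\bar D_{v'}-\bar D_{(v-1)'}-\bar D_{(v+1)'} .$$
The leak shifts this statistic by one. Its information about $T$ is positive and depends only on the numbers of fluctuating components at these four nodes. Those numbers are dominated by $\operatorname{Poisson}(1)$ variables.

So for every $\varepsilon'>0$ there is an $\eta>0$, independent of $N$, such that the leak is $\eta$-detectable with probability at least $1-\varepsilon'-2/N$. The event that the scenario is a unit leak on the trunk has probability $1/8$. Apply Theorem 3.2 with $\tau=1$, $\Delta=3$ and failure probability $\varepsilon'$. Conditionally on this event, the error is $O_{\varepsilon'}(\log^3N)$ except with probability $9\varepsilon'+2/N$. Take $\varepsilon'=\varepsilon/10$ and $N$ large. ∎
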